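# Structured Variational Inference for Community Detection at Every Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference with pairwise structure (VIPS) is one of the few variational algorithms known to recover communities from an uninformative random initialization. The existing guarantee, for the two-class Stochastic Blockmodel on $n$ nodes, requires average degree $d\gtrsim\sqrt n\log n$, and its proof uses a fresh subgraph in each of the first six updates. In this paper, we analyze VIPS on the observed graph, without sample splitting. We prove that repeating the very first update $L$ times yields exact recovery whenever $d\gg n^{1/(L+1)}$, and we find the exact exponent of the error. Every polynomial degree is therefore covered by a bounded number of updates. For the original schedule, we locate a sharp transition at $d\asymp n^{1/3}$. Below it, the algorithm falls into a periodic orbit and never does better than random guessing.

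## 1 Introduction

Variational inference (VI) replaces posterior computation by optimization over a tractable family of distributions. The objective is usually non-convex, so guarantees for its global optimum say little about the iterative algorithms used in practice. The difficulty is greatest when the initialization is random.

The Stochastic Blockmodel (SBM) is a standard test case. Zhang and Zhou [1] showed that mean field VI (MFVI) reaches the minimax rate from a sufficiently accurate initializer. Li and Le [2] treated sparse graphs by thresholding the posterior, starting from labels correlated with the truth. Liu, Wang and Yue [3] obtained optimal rates for variational EM without sample splitting, starting from a spectral estimate. For uninformative initializations, Sarkar, Wang and Mukherjee [4] proved that MFVI succeeds with constant probability when $d\gg\sqrt n\log n$.

The closest work is that of Yin, Wang and Sarkar [5]. They introduced VIPS, in which nodes are paired at random and the variational distribution allows dependence within pairs. Their main theorem gives $\ell_1$ error $n\exp(-\Omega(d))$ with probability tending to one when $d=\Omega(\sqrt n\log n)$. Its proof splits the edges into six subgraphs, which the algorithm itself does not do.

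A related problem arises for majority dynamics on Erdős–Rényi graphs. Benjamini et al. [6] predicted that a small lead grows by a factor of order $\sqrt d$ per step. After progress in [7, 8, 9], Goel and Sah [10] proved this at every polynomial degree by enumerating graphs with prescribed degrees into finitely many opinion-history classes. We borrow the overall plan of that line of work: follow the linear response of a Gaussian limit until the signal exceeds $d^{-1/2}$, then use expansion. VIPS has real-valued iterates, so it has no such finite set of classes. We instead describe each node by its response to an added neighbor, as in the dynamic cavity method of Kanoria and Montanari [11] on trees, and control these responses on the finite graph.

We show that VIPS recovers all labels at every polynomial degree, without splitting, once its first update is repeated a bounded number of times. We also show that some change is needed, since the original schedule fails for $d\ll n^{1/3}$. As in [5], the object of study is the variational algorithm. Other methods achieve exact recovery at logarithmic degree [12].

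Section 2 describes the model and algorithm, Section 3 states the results, and Section 4 discusses their limits. Full proofs are in the Appendix.

## 2 Preliminaries and Proposed Work

### 2.1 Preliminaries

The $n$ nodes form two communities $G_1,G_2$ of equal size, and $\sigma=\mathbf 1_{G_1}-\mathbf 1_{G_2}$. The symmetric adjacency matrix $A$ has independent edges, with probability $p$ within communities and $q<p$ between them. Put
$$\rho=\frac{p+q}2,\qquad d=n\rho,\qquad \delta=\frac{p-q}{p+q}.$$
Throughout, $p\asymp q\asymp p-q$, $\rho\to0$, and $d\ge n^{\varepsilon}$ for some fixed $\varepsilon>0$. We write $a\ll b$ for $a/b\to0$.

### 2.2 VIPS with a repeated first update

The nodes are arranged uniformly at random into ordered pairs $(z_i,y_i)$, $i\le n/2$. Let $P_1=\{z_i\}$, $P_2=\{y_i\}$ and $w=\mathbf 1_{P_1}-\mathbf 1_{P_2}$. Each pair has a distribution on the states $00,10,01,11$, with logits $0,\theta_i^{10},\theta_i^{01},\theta_i^{11}$. The marginals are
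$$u_{z_i}=\frac{e^{\theta_i^{10}}+e^{\theta_i^{11}}}{1+e^{\theta_i^{10}}+e^{\theta_i^{01}}+e^{\theta_i^{11}}},\qquad 
u_{y_i}=\frac{e^{\theta_i^{01}}+e^{\theta_i^{11}}}{1+e^{\theta_i^{10}}+e^{\theta_i^{01}}+e^{\theta_i^{11}}}.\tag{1}$$
Write $x=2u-\mathbf 1$ and $h_v(x)=2t\sum_{v'}(A_{vv'}-\lambda)x_{v'}$, summing over nodes outside the pair of $v$. With $c_i=2t(A_{z_iy_i}-\lambda)$, the updates of [5] are
$$\theta^{10}_i=h_{z_i}(x)-c_i,\qquad\theta^{01}_i=h_{y_i}(x)-c_i,\qquad\theta^{11}_i=h_{z_i}(x)+h_{y_i}(x).\tag{2}$$

> **Algorithm 1: VIPS($L$).** Start from $u^{(0)}$, with all logits zero. After every logit update, recompute $u$ by (1).
>
> *First meta iteration:* update $\theta^{10}$ $L$ times, then $\theta^{01}$, then $\theta^{11}$.
>
> *Later meta iterations:* update $\theta^{10}$, then $\theta^{01}$, then $\theta^{11}$.

VIPS(1) is exactly the algorithm of [5]. We write $u^{(r)}$ for the iterate after $r$ meta iterations, and $x^s$ for the value of $x$ after $s$ updates. Define
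$$\Delta=tn(p-q),\qquad\kappa=\frac{p+q-2\lambda}{p-q}.$$
We allow any deterministic $t,\lambda$ with $t\asymp1$ and $\kappa$ in a fixed compact subset of $(0,1)$. This includes misspecified parameters. It also includes the true ones, $t=\frac12\log\frac{p(1-q)}{q(1-p)}$ and $\lambda=\frac1{2t}\log\frac{1-q}{1-p}$, for which $\kappa=\coth t-1/t+o(1)$.

Let $\bar x=\langle x,\mathbf 1\rangle/n$ be the *bias* and $S(x)=\langle x,\sigma\rangle/n$ the *overlap*, so that $\|u-\mathbf 1_{G_1}\|_1=\frac n2(1-S(x))$. Let $W$ be $(A-\mathbb EA)/\sqrt d$ with the within-pair entries set to zero. Then, coordinatewise,
$$h(x)=\underbrace{\Delta\big(\kappa\bar x\,\mathbf 1+S(x)\,\sigma\big)}_{\text{signal}}+\underbrace{2t\sqrt d\,Wx}_{\text{noise}}+O(\rho).\tag{3}$$

## 3 Main results

We first give the convergence guarantee and then examine the original schedule. Every update uses the whole matrix $A$.

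**Theorem 1 (Sample behavior at polynomial degree).** *Fix an integer $\ell\ge1$ and assume $d\gg n^{1/(\ell+1)}$. Run VIPS($L$) with any $L\ge\ell$, possibly depending on $n$, from i.i.d. Bernoulli$(\frac12)$ entries. With probability tending to one, there is $z^*\in\{\mathbf 1_{G_1},\mathbf 1_{G_2}\}$ with $\|u^{(2)}-z^*\|_1=o(n)$. Moreover, from the end of meta iteration $3+\lceil\log n/\log d\rceil$ onward, every iterate satisfies*
$$|u_v-z_v^*|=e^{-(1+o(1))\Delta}\ \text{ for all }v,\qquad\text{and hence}\qquad\|u-z^*\|_1=ne^{-(1+o(1))\Delta}.$$
*The $o(1)$ is uniform over nodes and iterations.*

**Remark 1.** Already for $L=1$, this covers the density range of [5, Theorem 1], removes the factor $\log n$ and the splitting, and identifies the exponent. For the true parameters, $\Delta\sim\frac n2(p-q)\log(p/q)$. In that range we use five meta iterations to reach exponentially small error, whereas the split analysis uses two.

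*Proof sketch.* As observed in [5], the bias is exactly zero after each update that precedes the first update of $\theta^{11}$. We show that during this phase the overlap grows by a factor of order $\sqrt d$ per update, starting from order $n^{-1/2}$. Up to logarithms, only a fraction $d^{-1/2}$ of the pairs have logits close to a tie, and perturbations travel only through these pairs. The neighbors of a pair therefore respond to it almost independently, with an error smaller than the overlap. Once the overlap is much larger than $d^{-1/2}$, the signal in (3) dominates the noise and a deterministic argument finishes the proof. The details are in the Appendix. ∎

One more repetition handles initializations that are not centered.

**Corollary 1.** *Theorem 1 also holds for i.i.d. initial entries from any fixed distribution on $[0,1]$ with mean $\mu\ne\frac12$, provided $L\ge\ell+1$.*

The next proposition describes what can go wrong without the repetitions.

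**Proposition 1 (An uninformative cycle).** *Let $L=1$ and $d\ll\sqrt n$, and fix $c>0$. The following holds with probability tending to one. Suppose that, just after an update of $\theta^{10}$, this logit exceeds the other three by $c\Delta$ at every pair. Then the subsequent iterates $x$ repeat the cycle*
$$w,\ w,\ x',\ x'',\ \mathbf 1,\ w$$
*forever, up to $e^{-\Omega(d)}$ in each coordinate. The vectors $x',x''$ depend only on $A$ and the pairing, and every vector in the cycle has overlap $o(1)$. An i.i.d. initialization with mean $\mu>\frac12$ enters this cycle with probability tending to one.*

Thus the exponent $1/2$ in [5, Corollary 1] cannot be lowered. For centered initializations, the transition lies at the exponent $1/3$.

**Theorem 2 (Threshold for the original schedule).** *Let $L=1$, with i.i.d. Bernoulli$(\frac12)$ initial entries.*

*(i) If $n^{1/3}\ll d\ll\sqrt n$, the conclusions of Theorem 1 hold. They also hold for $d\asymp\sqrt n$ if $\limsup\kappa<\frac14$.*

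*(ii) If $d\ll n^{1/3}$, then $\sup_{s\ge0}|S(x^s)|\to0$ in probability. That is, every iterate has error $(\frac12+o(1))n$ for both choices of $z^*$.*

*(iii) If $d\asymp n^{1/3}$, then $\sup_s|S(x^s)|\le\frac1{10}$ with probability bounded away from zero.*

**Remark 2.** For the true parameters, $p\le4q$ implies $\limsup\kappa<\frac14$. In that case Theorems 1 and 2 show that the original algorithm succeeds with probability tending to one **if and only if** $d/n^{1/3}\to\infty$. For larger $p/q$, only the scale $d\asymp\sqrt n$ is left undecided for $L=1$. Theorem 1 covers that scale with $L=2$.

## 4 Discussion and Generalizations

These results explain both the benefit and the limit of the pairwise structure. Until $\theta^{11}$ is first updated, the structure removes the bias, which is what drives MFVI to a single cluster. If $\theta^{11}$ is updated while the overlap is still below $d^{-1/2}$, the original schedule acquires a constant bias, and its next update erases the signal. That schedule has two protected updates, which produce overlap $d/\sqrt n$. Comparing this with $d^{-1/2}$ gives the threshold $n^{1/3}$.

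Our analysis is asymptotic, and we report no experiments. It does not cover subpolynomial degrees, more than two communities, or parameters updated along with the labels.

## Appendix A. Proofs of Main Results

### A.1 Conventions and the final phase

Put $K=\log^2n$. The notation $\tilde O$ hides powers of $\log n$, and *w.o.p.* means with probability $1-n^{-\omega(1)}$. We ignore such exceptional events in expectations of polynomially bounded quantities. It suffices to prove limit statements along a further subsequence of any subsequence, so we assume that bounded deterministic sequences converge.

We use the following standard facts.

- If edge probabilities are $O(d/n)$ and $d\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt d$ with probability $1-O(1/n)$ [13, Theorem 5.2]. Hence $\|W\|\le C$ with that probability.
- For fixed $x\in[-1,1]^n$, Bernstein's inequality gives $\|Wx\|_\infty=O(\sqrt{\log n})$ with probability tending to one.
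- The Efron–Stein inequality gives $\operatorname{Var}X(A)\le\mathbb E\sum_{e\in A}(X(A)-X(A-e))^2$.
- A sum of independent Bernoulli$(p_j)$ variables is within $\max_jp_j$ in total variation of a Poisson variable with the same mean [14].
- For a Poisson process $\Pi$ on a finite set with intensity $\Lambda$, and bounded $f$, direct calculation gives
$$\frac{\partial\,\mathbb Ef(\Pi)}{\partial\Lambda(R)}=\mathbb E[f(\Pi+R)-f(\Pi)]=\frac{\mathbb E[f(\Pi)(\Pi(R)-\Lambda(R))]}{\Lambda(R)}.\tag{A.1}$$

Pairs fall into four classes $++,+-,-+,--$ according to $(\sigma_{z_i},\sigma_{y_i})$. Each has $n/8+O_P(\sqrt n)$ members. Since $\|W\|\le C$, any term $\gg\sqrt d$ dominates the noise in (3) at all but $o(n)$ pairs, uniformly in $x$. Statements about the state of a class will allow $o(n)$ exceptions and $o(1)$ errors.

Let $\bar x_+$ and $\bar x_-$ be the averages of $x$ over $G_1$ and $G_2$. The signal at a node with label $\pm$ is $\Delta\beta_\pm(x)$, where
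$$\beta_\pm(x)=\kappa\bar x\pm S(x)=\tfrac{1+\kappa}2\bar x_\pm-\tfrac{1-\kappa}2\bar x_\mp\in[-1,1].$$
Call $x$ *aligned* if $\beta_+\ge c$ and $\beta_-\le-c$ for a constant $c>0$. It suffices that $\bar x_+\ge-o(1)$, $\bar x_-\le o(1)$, and $\bar x_+-\bar x_-$ is bounded below by a positive constant.

**Lemma A.1 (Final phase).** *If $\sqrt d\,S(x^{L+1})\to\infty$ and $x^{L+2},x^{L+3}$ are aligned, then the conclusions of Theorem 1 hold with $z^*=\mathbf 1_{G_1}$.*

*Proof.* The vector $x^{L+1}$ has zero bias. So the first $\theta^{11}$ has no signal on mixed pairs, and its signal on $--$ is negative and dominates the noise. At time $L+4$, the classes $+-$, $-+$, $--$ are therefore in their true states, and $++$ puts no mass on $00$. Thus $\bar x_-=-1+o(1)$ and $\bar x_+\ge\frac12-o(1)$.

Any vector with these two properties is aligned and satisfies
$$2\beta_+\ge\tfrac{3-\kappa}2-o(1)\ge1+c,\qquad\beta_++\beta_-\le o(1).$$
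If $\theta^{11}$ comes from such a vector and $\theta^{10},\theta^{01}$ come from aligned vectors, the true state leads by order $\Delta$ in all four classes. Hence $e(x):=\|x-\sigma\|_2^2$ is $o(n)$ at the end of meta iteration 2 and throughout meta iteration 3.

By (3) and the bound on $\|W\sigma\|_\infty$,
$$|h_v(x)-\Delta\sigma_v|\le Cd\sqrt{e(x)/n}+C\sqrt d\,|(W(x-\sigma))_v|+o(d).\tag{A.2}$$
Call $\Delta(\sigma_{z_i},\sigma_{y_i},\sigma_{z_i}+\sigma_{y_i})$ the ideal logits. If $e(x)=o(n)$, a logit computed from $x$ is within $\Delta/4$ of ideal at all but $Ce(x)/d$ pairs. Where all three logits are that accurate, the true state leads by $\Delta/2$. Therefore, from meta iteration 4 on,
$$e(x^{s+1})\le\frac Cd\max_{s-2\le r\le s}e(x^r)+Cne^{-\Delta}.$$
With $j=\lceil\log n/\log d\rceil$, this gives $e=o(n/d^{j-1})+o(1)=o(d)$ in meta iteration $2+j$ and all later ones. By (A.2), from the end of meta iteration $3+j$ all logits are within $o(d)$ of ideal. Substituting in (1) proves the claim. ∎

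### A.2 Growth of the overlap

A *start* consists of the pairing, $x^0$, and the within-pair edges. We condition on the start. Let $\mathcal I$ be either $\{\pm1\}^2$ or $\{(\varsigma,-\varsigma)\}$ with $\varsigma\in\{1,-\frac13\}$. A sequence of starts is *regular* if:

- the initial values of every pair lie in $\mathcal I$;
- each combination of initial values and class occurs $n/(8|\mathcal I|)+O(\sqrt n)$ times;
- $O(d)$ pairs contain an edge.

In this subsection the starts are regular, $k\le L+1$ is fixed, and $d^k=O(n)$. Put $\epsilon_s=d^{s/2}/\sqrt n$.

At time $s\le k$, one node $v$ of pair $i$ *listens*: $z_i$ if $s\le L$, and $y_i$ if $s=L+1$. The new logit is
$$\theta_i^s=2t\sum_{v'\notin\{z_i,y_i\}}A_{vv'}x^{s-1}_{v'}+\nu_i^s.$$
The offset $\nu_i^s=O(1+d/\sqrt n)=o(\sqrt d)$ is deterministic. It depends on $i$ only through its initial values and internal edge. With $F(a,b)=(e^a-e^b)/(2+e^a+e^b)$, the new values $x^s_{z_i}=-x^s_{y_i}$ equal $F(\theta_i^s,0)$ for $s\le L$, and $F(\theta_i^L,\theta_i^{L+1})$ for $s=L+1$.

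The *gap* at time $s\le L$ is $|\theta_i^s|$. At time $L+1$ it is the smallest distance between two of $0,\theta_i^L,\theta_i^{L+1}$. The *margin* of a pair is its smallest gap up to time $k$.

Whenever the gap exceeds $K$, we *round* $x^s_{z_i}$ to its limiting value, which is $1$ or $-\frac13$ for $s\le L$, and $0$ or $\pm1$ for $s=L+1$. We keep $x^s_{y_i}=-x^s_{z_i}$. Since $F$ is Lipschitz, this changes the first $k$ iterates by at most $(Cn)^ke^{-K}=n^{-\omega(1)}$. In this subsection we study the rounded process.

Let $\mathcal G$ be the multigraph on pairs induced by the between-pair edges, with neighborhoods $N(i)$. Let $\mathcal G-i$ be obtained by deleting the edges at $i$. W.o.p. all degrees are $O(d)$ and
$$\text{for all }i\ne l,\ \text{ at most $\log n$ neighbors of $l$ lie within distance $k-1$ of $i$ in }\mathcal G-l.\tag{A.3}$$
Indeed, given $\mathcal G-l$ with degrees $O(d)$, this count is dominated by a binomial variable of mean $O(d^k/n)=O(1)$.

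An *input* adds numbers of absolute value at most $8t$ to the logits of the pairs in a set $D$. We consider inputs on a graph $\mathcal H$ in two cases: $\mathcal H=\mathcal G$ with $|D|\le3$, and $\mathcal H=\mathcal G-i$ with $D\subseteq N(i)\cup\{j\}$ for some $j$.

**Lemma A.2 (Stability).** *Assume (A.3), and compare two inputs on the same $(\mathcal H,D)$.*

*(a) Suppose the values of pair $l$ differ by time $s$. Then a path of at most $s$ pairs, all with values differing by time $s$, joins $l$ to a pair where the inputs differ.*

*(b) If $l$ has margin above $2K$ under one input, then its values agree under both, and its margins differ by at most $K$.*

*Proof.* When the values of a pair first differ, either its inputs differ or a neighbor differed earlier. Following these times backward proves (a).

For (b), suppose the values of $l$ agree before time $r\le k$. By (a), a neighbor that differs at time $r-1$ is within distance $k-2$ of $D$ along a path avoiding $l$. By (A.3) there are at most $3\log n$ such neighbors. So $\theta_l^r$ changes by $O(\log n)\le K/2$, and the values at time $r$ are rounded in the same way. Induct on $r$. ∎

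Attach an extra neighbor with prescribed values $\omega=(\omega^0,\dots,\omega^{s-1})\in[-1,1]^s$ to a node $v$. The *type of depth $s$* of $v$ is the map
$$R_v^s:\omega\mapsto(x_v^0,\dots,x_v^s).$$
Its output at time $r$ depends only on $\omega^0,\dots,\omega^{r-1}$, and $R_v^s[0]$ is the actual trajectory.

For $s\le k-1$, let $\Omega_s$ consist of the sequences $(\iota_1,a_1,\dots,a_s)$ and $(\iota_2,-a_1,\dots,-a_s)$, with $\iota\in\mathcal I$ and $a_r\in\{1,-\frac13\}$. This finite set spans $\mathbb R^{s+1}$, and its members have nonzero entries. A type is *rigid* if it is constant with value in $\Omega_s$, and *soft* otherwise. We identify a rigid type with its value. All types of depth 0 are rigid. By Lemma A.2(b), so are the types of nodes whose pair has margin above $2K$.

**Lemma A.3 (Few sensitive pairs).** *Let $\mathcal A$ be the set of pairs with margin at most $3K$ in $\mathcal G$, and let $1\le s\le k$.*

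*(a) W.o.p., $|\mathcal A|=\tilde O(n/\sqrt d)$ and $\max_i|N(i)\cap\mathcal A|=\tilde O(\sqrt d)$.*

*(b) W.o.p., for every $i$, only $\tilde O(d^{s/2})$ types of depth $s$ differ between $\mathcal G$ and $\mathcal G-i$.*

*(c) For deterministic functions $|\Psi_v|\le1$, $\operatorname{Var}\big(\frac1n\sum_v\Psi_v(R_v^s)\big)=\tilde O(\epsilon_s^2d^{-1/2})$.*

*Proof.* (a) Let $\mathcal B_r$ be the set of pairs whose gap is at most $5K$ for the first time at time $r$. We show by induction that $|\mathcal B_r|\le CKn/\sqrt d$ w.o.p. By the induction hypothesis, the event $E$ that at least half the pairs are rounded at time $r-1$ holds w.o.p. Here initial values count as rounded.

Fix a set $I$ of $J=\lceil K\rceil$ pairs. If $I\subseteq\mathcal B_r$, their values before time $r$ take one of at most $2^{rJ}$ forms. Freeze them at one such form. Reveal all edges except those from the time-$r$ listening nodes of $I$ to nodes of $P_2$ outside $I$. No node of $P_2$ listens before time $r$, so this determines all values before time $r$. If $r=L+1$, it also determines $\theta^L$.

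The logits $\theta_i^r$, $i\in I$, are now independent. If the determined values satisfy $E$, then at least $cn$ nodes of $P_2$ outside $I$ share a label and a value of modulus at least $\frac13$. Each logit thus contains an independent binomial term with variance of order $d$ and step at least $2t/3$. Its gap is at most $5K$ with probability $O(K/\sqrt d)$. Consequently
$$\mathbb E\Big[\binom{|\mathcal B_r|}J1_E\Big]\le\binom{n/2}J\Big(\frac{CK}{\sqrt d}\Big)^J.$$
Markov's inequality, with a larger constant, gives failure probability $2^{-J}$ and completes the induction.

Now consider the pairs other than $i$ with margin at most $4K$ in $\mathcal G-i$. By Lemma A.2(b), this set contains $\mathcal A\setminus\{i\}$ and is contained in $\bigcup_r\mathcal B_r$. It is independent of the edges at $i$, so Chernoff's bound controls $|N(i)\cap\mathcal A|$.

(b) With an extra neighbor attached at pair $j\ne i$, both processes are given by inputs on $\mathcal G-i$. Pairs outside $\mathcal A\cup\{i\}$ keep their values in both. So a type at $j$ can differ only if a path of at most $s$ pairs in $\mathcal A$ joins $N(i)$ to $j$. Count these paths using (a).

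(c) Deleting an edge is an input at its two ends. By the same argument it changes $\tilde O(d^{(s-1)/2})$ types, and none unless an end lies in $\mathcal A$. There are $\tilde O(n\sqrt d)$ edges with an end in $\mathcal A$. Efron–Stein gives the bound $\tilde O(d^{s-1/2}/n)$. ∎

**The Poisson star.** Let $\mathcal R=(R_v^{k-1})_v$ be a list of types. Call it *good* if at least half its entries are rigid. The lists of $\mathcal G$ and of every $\mathcal G-i$ are good w.o.p. For $1\le s\le k$ and $\tau\in[-1,1]$, define an intensity on types of depth $s-1$ by
$$\Lambda_\tau(R)=\rho\sum_v(1+\delta\tau\sigma_v)\,1\{R_v^{s-1}=R\}.$$
Take a new pair with no internal edge and uniform initial values in $\mathcal I$, and choose one of its nodes uniformly as the *root*. Give the root a Poisson process $\Pi$ of neighbors with intensity $\Lambda_\tau$. Give its partner an independent one with intensity $\Lambda_{\tau'}$, where $\tau'$ is a uniform sign. Each neighbor responds, according to its type, to the node it is attached to. This determines the depth-$s$ type $\Gamma$ of the root. Write $\mathbb P^*$ and $\mathbb E^*$ for this construction with the list held fixed.

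Let $E_*$ be the event that the new pair has a gap of at most $2K$ by time $s$. Outside $E_*$, adding a bounded number of neighbors changes none of its values, and $\Gamma$ is rigid if $s<k$. For good lists, and for convex combinations of their intensities,
$$\mathbb P^*(E_*)=\tilde O(d^{-1/2}).\tag{A.4}$$
To see this, take a union bound over the first such time and the rounded values before it. With these values frozen, the logit contains an independent Poisson term from a rigid type of intensity at least $cd$.

A *fixed function* is a deterministic function of a type, bounded by 1. For $s<k$, a *test function* is a function $\Psi(R;\mathcal R)$ of a depth-$s$ type and a good list which is bounded by 1, vanishes on rigid $R$, and satisfies
$$|\Psi(R;\mathcal R)-\Psi(R;\mathcal R')|\le\rho\,\#\{v:R_v\ne R_v'\}.$$
An omitted second argument means the list of $\mathcal G$.

**Lemma A.4 (Star approximation).** *For a fixed function or test function $\Psi$ of depth $s\ge1$, for $\chi\in\{0,1\}$, and for a uniform sign $\tau$,*
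$$\mathbb E\,\frac1n\sum_v\sigma_v^\chi\,\Psi(R_v^s)=\mathbb E\,\mathbb E^*[\tau^\chi\Psi(\Gamma)]+\tilde O(\epsilon_sd^{-1/2})+O(\rho).$$

Note that $\rho=o(\epsilon_s)$. If $k\ge2$, then $\rho=O(n^{-1/2})$ is absorbed by the other error term.

*Proof.* Let $v$ belong to a pair $i$ without an internal edge. The other nodes contribute $O(\rho)$.

*Step 1.* Replace the second argument of $\Psi$ by the list of $\mathcal G-i$. By Lemma A.3(b), this changes $\Psi$ by $\tilde O(\rho d^{(k-1)/2})$, and only when $R_v^s$ is soft. The error averaged over $v$ is $\tilde O(d^{k/2}/n)=\tilde O(n^{-1/2})$.

*Step 2.* Condition on $\mathcal G-i$. Call a pair other than $i$ *live* if its margin there is at most $2K$. Live pairs lie in $\mathcal A$ w.o.p. For $s\ge2$, exclude two events:

- pair $i$ has two edges to one live pair;
- two neighbors of $i$ are joined by a path of at most $s-1$ live pairs.

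By Lemma A.3(a), their total probability is $\tilde O(\rho^2nd^{-1/2}d^{(s-2)/2})=\tilde O(d^{(s+1)/2}/n)$.

Pair $i$ acts on $\mathcal G-i$ as an input on $N(i)$. Neighbors that are not live keep their values. For a live neighbor $j$, compare this input with its restriction to $j$. By Lemma A.2 and the exclusions, the values of $j$ agree through time $s-1$. So every neighbor responds according to its type in $\mathcal G-i$, whatever extra neighbor is attached to $v$. For $s=1$ this is automatic.

*Step 3.* Replace the number of neighbors of each rigid type by a Poisson variable, at cost $O(\rho)$. Do the same for each soft node separately, at total cost $\tilde O(\rho^2n/\sqrt d)$. This last cost is absent when $s=1$. We now have the star built from the list of $\mathcal G-i$.

*Step 4.* Return to the list of $\mathcal G$. The intensities are unchanged if $s=1$, and otherwise change by $\tilde O(\rho d^{(s-1)/2})$ in total variation. By (A.4), changing the second argument of $\Psi$ again costs $\tilde O(n^{-1/2})$.

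Finally, average over $v$. Regularity lets us replace the empirical law of labels and initial values by the uniform law, at cost $O(n^{-1/2})$. We have $n^{-1/2}\le\epsilon_sd^{-1/2}$. For $s\ge2$ we also have $d^{(s+1)/2}/n=O(\epsilon_sd^{-1/2})$, because $d^2=O(n)$. ∎

**Lemma A.5 (Growth).** *For $s\le k$ there are constants $\gamma_s>0$ such that*
$$S(x^s)=\gamma_s\,d^{s/2}S(x^0)+o_P(\epsilon_s).$$

*Proof.* Write $\langle\Psi\rangle_s=\frac1n\sum_v\sigma_v\Psi(R_v^s)$. We prove the following by induction, with (H1) for $s\le k$ and the others for $s<k$.

- (H1) $\mathbb E\langle\Psi\rangle_s=O(\epsilon_s)$, uniformly over fixed functions.
- (H2) $\mathbb E\langle\Psi\rangle_s=\tilde O(\epsilon_sd^{-1/4})$, uniformly over test functions.
- (H3) For each $\omega\in\Omega_{s-1}$, the time-$s$ coordinate of $\frac1n\sum_vR_v^s[\omega]$ has mean $O(d^{-1/2})$.
- (H4) The expected fraction of nodes of each rigid type of depth $s$ is bounded below by a positive constant.

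For $s=0$, where (H3) has no argument $\omega$, these follow from regularity. Assume them at depth $s-1$.

For $\omega\in\Omega_{s-1}$, let $\pi_\omega$ be the fraction of nodes of type $\omega$, and let $T_\omega=\langle1_{\{\omega\}}\rangle_{s-1}$. By the hypotheses and Lemma A.3(c),
$$\|T_\omega\|_{L^2}=O(\epsilon_{s-1}),\qquad\|T_\omega-\mathbb ET_\omega\|_{L^2}=o(\epsilon_{s-1}).$$
Since $\epsilon_{s-1}=O(d^{-1/2})$, Chebyshev's inequality shows that the event $E=\{\min_\omega\pi_\omega\ge c\}$ has probability $1-\tilde O(d^{-3/2})$, for small $c$.

**The recursion.** Take $\tau$ uniform on $[-1,1]$ and define
$$\Psi^\sharp(R)=\mathbb E^*\big[\Psi(\Gamma(\Pi+R))-\Psi(\Gamma(\Pi))\big].$$
In Lemma A.4 with $\chi=1$, write the difference between $\tau=1$ and $\tau=-1$ as the integral of the derivative. By (A.1),
$$\mathbb E\langle\Psi\rangle_s=\delta d\,\mathbb E\langle\Psi^\sharp\rangle_{s-1}+\tilde O(\epsilon_sd^{-1/2})+O(\rho).$$

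We claim that the restriction of $\Psi^\sharp$ to soft types is $\tilde O(d^{-1/2})$ times a test function. The bound $|\Psi^\sharp|=\tilde O(d^{-1/2})$ holds for all types by (A.4). Now change $M$ entries of the list. The second argument moves $\Psi$ by at most $\rho M$, and this affects the difference defining $\Psi^\sharp$ only on $E_*$. The intensities move by $O(\rho M)$ in total variation. Along their linear interpolation, (A.1) expresses the derivative through second differences, which also vanish outside $E_*$. Both effects are $\tilde O(d^{-1/2})\rho M$, proving the claim.

By (H2), soft types therefore contribute $\tilde O(\epsilon_sd^{-1/4})$. By Cauchy–Schwarz, rigid types on the complement of $E$ contribute $\tilde O(\epsilon_sd^{-3/4})$. Hence
$$\mathbb E\langle\Psi\rangle_s=\delta d\sum_{\omega\in\Omega_{s-1}}\mathbb E\big[T_\omega\Psi^\sharp(\omega)1_E\big]+\tilde O(\epsilon_sd^{-1/4})+O(\rho).\tag{A.5}$$
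On $E$, the last expression in (A.1) and Cauchy–Schwarz give
$$|\Psi^\sharp(\omega)|\le Cd^{-1/2}\big(\mathbb E^*\Psi(\Gamma)^2\big)^{1/2}.\tag{A.6}$$
This proves (H1). For a test function, $\mathbb E^*\Psi(\Gamma)^2=\tilde O(d^{-1/2})$ by (A.4), which proves (H2).

For (H3), use $\sum_vx_v^s=0$ and apply Lemma A.4 with $\chi=0$ to the time-$s$ coordinate of $\frac12(R[\omega]-R[0])$. In the star, $\Gamma[\omega]-\Gamma[0]$ is the effect of adding one neighbor of rigid type $\omega$. On $E$ its mean is $O(d^{-1/2})$, as in (A.6). The remaining errors are $o(d^{-1/2})$ because $s<k$.

**The limit of the star.** Each $\pi_\omega$ converges in probability to a positive constant $\pi^\infty_\omega$, and $T_\omega\to0$. So the variables $(\Pi(\omega)-\Lambda_\tau(\omega))/\sqrt d$ converge to independent $\xi_\omega\sim N(0,\pi_\omega^\infty)$. The vector $Z=\sum_\omega\xi_\omega\omega=(Z^0,\dots,Z^{s-1})$ has nonsingular covariance $\Sigma=\sum_\omega\pi^\infty_\omega\omega\omega^T$. The partner has an independent copy $Z'$.

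Freeze the values of the new pair before time $r\le s$ at a rounded history. Its time-$r$ logit, divided by $2t\sqrt d$, has three parts.

- The centered contribution of rigid neighbors converges to $Z^{r-1}$ or $Z'^{\,r-1}$, according to which node listens.
- The centered contribution of soft neighbors has variance $\tilde O(d^{-1/2})$.
- The conditional mean converges in probability to a finite deterministic affine function of $\tau$ or $\tau'$. This follows from (H1), (H3) and Lemma A.3(c) at depth $r-1$, since $\sqrt d\,\epsilon_{r-1}=O(1)$.

There are finitely many histories, and ties have probability zero in the limit. So the trajectory converges in law, jointly with the $\xi_\omega$, and its limit depends on them only through $Z$. Each new logit is a nondegenerate Gaussian given the past. For $s<k$, every rounded history therefore has positive probability. With (A.4) and Lemma A.4, this proves (H4).

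**The growth factor.** Take $\Psi(R)$ to be the time-$s$ coordinate of $R[0]$, and let $X$ be the limiting value of the root at time $s$. Use (A.1), with uniform integrability from bounded second moments on $E$. Since $\mathbb E[\xi_\omega\mid Z]=\pi_\omega^\infty\omega^T\Sigma^{-1}Z$,
$$\sqrt d\,\mathbb E[\Psi^\sharp(\omega)1_E]\to\frac{\mathbb E[X\xi_\omega]}{\pi_\omega^\infty}=\omega^T\alpha,\qquad\alpha=\Sigma^{-1}\mathbb E[XZ].$$
The last coordinate of $\Sigma^{-1}Z$ is a positive multiple of the innovation $Z^{s-1}-\mathbb E[Z^{s-1}\mid Z^0,\dots,Z^{s-2}]$. If the root listens at time $s$, then $X$ is a nondecreasing, nonconstant function of this innovation, with all else fixed. Otherwise $X$ does not depend on it. Thus $\alpha_{s-1}>0$.

By (H2), $\sum_\omega\omega^r\,\mathbb ET_\omega=\mathbb ES(x^r)+o(\epsilon_{s-1})$ for $r<s$. By (H1), this is $o(\epsilon_{s-1})$ unless $r=s-1$. So (A.5) becomes
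$$\mathbb ES(x^s)=\delta\alpha_{s-1}\sqrt d\;\mathbb ES(x^{s-1})+o(\epsilon_s).$$
Iterate this identity and apply Lemma A.3(c). ∎

### A.3 The bias under the original schedule

The next lemma is a three-step version of state evolution [15, 16]. We prove it for our paired, sparse setting.

Take regular starts with $x^0\in\{\pm1\}^n$, and put $V^r=Wx^{r-1}$. Suppose that for $r=1,2$ the values of $x^r\in[-1,1]^n$ at pair $i$ are $f_r(V^1_i,\dots,V^r_i)+o_P(1)$. Here $f_r$ is constant on the cells of a finite hyperplane arrangement, and the error is uniform at any fixed distance from the hyperplanes.

Let $X^0$ be uniform on $\mathcal I$. For $e\in\{z,y\}$ define
$$H_e^r=Z_e^r+\sum_{1\le j<r}\alpha_{r-1,j}X_e^{j-1},\qquad X^r=f_r(H^1,\dots,H^r),\qquad\alpha_{rj}=\frac12\sum_e\mathbb E\frac{\partial X_e^r}{\partial H_e^j}.$$
The vectors $Z_z,Z_y$ are centered Gaussian, independent of each other and of $X^0$, with $\mathbb EZ_e^rZ_e^j=\frac12\mathbb E\langle X^{r-1},X^{j-1}\rangle$. Expected derivatives mean derivatives of the expectation under a shift. Assume that $(Z_e^1,Z_e^2)$ is nondegenerate.

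**Lemma A.6 (Gaussian limit).** *In each class, the empirical law of $(x_i^0,V_i^1,V_i^2,V_i^3)$ converges in probability to the law of $(X^0,H^1,H^2,H^3)$. The assertion without $V^3$ needs the hypothesis only for $r=1$.*

*Proof.* First let $x^r=f_r(V^1,\dots,V^r)$ exactly, with $f_r$ bounded and having two bounded derivatives. Let $I$ be the four nodes of two fixed pairs. Use hats for the process with the rows and columns of $W$ in $I$ set to zero. Let $J_{rj}$ be the block diagonal Jacobian of $f_r$ in its $j$th argument, evaluated at $\hat V$.

Restrict all vectors to the nodes outside $I$. The rows $W_v$, $v\in I$, are independent of each other and of the hatted process. They satisfy $\|W_v\|_2=O_P(1)$ and $\|W_v\|_\infty\le d^{-1/2}$. We have
$$V^1-\hat V^1=\sum_{v\in I}x_v^0W_v,\qquad V^2-\hat V^2=\sum_{v\in I}x_v^1W_v+\hat W(x^1-\hat x^1).$$
Expand $f_1$ and $f_2$ to first order. The remainder for $f_1$ is $O_P(d^{-1/2})$ in $\ell_2$, and that for $f_2$ is $O_P(1)$ in $\ell_1$. So for $v'\in I$,
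$$V_{v'}^r=\langle W_{v'},\hat x^{r-1}\rangle+\sum_{j<r}\sum_{v\in I}x_v^{j-1}W_{v'}^TJ_{r-1,j}W_v+1_{\{r=3\}}\sum_{v\in I}x_v^0W_{v'}^TJ_{22}\hat WJ_{11}W_v+o_P(1).$$
For a matrix $Q$ of bounded norm that is independent of these rows, a variance calculation gives
$$W_{v'}^TQW_v=1_{\{v=v'\}}\sum_l\operatorname{Var}(W_{vl})Q_{ll}+O_P(d^{-1/2}).$$
The matrix $J_{22}\hat WJ_{11}$ has zero diagonal, and $\operatorname{Var}(W_{vl})=(1+\delta\sigma_v\sigma_l+o(1))/n$.

Induct on $r$. The earlier empirical limits are the same in all classes, so the terms with $\sigma_l$ average out. The quadratic forms then give the coefficients $\alpha_{r-1,j}$. Lindeberg's theorem gives the Gaussian terms, independently for the four nodes. Thus any two pairs converge to independent copies of the limit, and Chebyshev's inequality gives convergence of the empirical laws.

In general, replace $f_r$ by a mollification that agrees with it at distance more than $\eta$ from the hyperplanes. By nondegeneracy and Gaussian integration by parts, the limit laws converge as $\eta\to0$, and $(H^1,H^2)$ gives the hyperplanes no mass. A vanishing mean squared difference in $V^1,\dots,V^r$ thus gives one in $x^r$. Since $\|W\|\le C$, it then gives one in $V^{r+1}$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

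Apply this to $L=1$ with $\mathcal I=\{\pm1\}^2$ and $d\ll\sqrt n$. By Lemma A.5, the signals in the first two updates are $o_P(\sqrt d)$, so the hypotheses hold. Write $a=H_z^1$, $b=H_y^2$, $g=H_z^3+H_y^3$ and $X^0=(\zeta',\zeta)$. Then $X^r=(F_r,-F_r)$, where
$$F_1=1_{\{a>0\}}-\tfrac131_{\{a<0\}},\qquad F_2=1_{\{a>b^+\}}-1_{\{b>a^+\}}.$$
The terms with $\alpha_{22}$ cancel in $g$, leaving
$$a\sim N(0,1),\qquad b=B+\alpha_{11}\zeta,\qquad g=U+\alpha_{21}(\zeta+\zeta').$$
Here $(a,B,U)$ is Gaussian, $a$ is independent of $B$, and
$$\operatorname{Var}B=\tfrac59,\qquad\operatorname{Var}U=\tfrac32,\qquad c_1:=\mathbb EaU=-\tfrac12\mathbb EF_2\zeta,\qquad c_2:=\mathbb EBU=\mathbb EF_1F_2.$$

**Lemma A.7 (Bias).** *The number $b_0=\mathbb P(g>\max(0,a,b))-\mathbb P(\max(a,b,g)<0)$ satisfies $0<b_0<\frac14$.*

*Proof.* Let $\varphi_0=(2\pi)^{-1/2}$. Then $\alpha_{11}=\frac23\varphi_0$. As a function of either $a$ or $b$, the variable $F_2$ is monotone with a single jump. The jump has size 1 or 2 according to the sign of the other variable. Bounding the Gaussian densities by their maxima gives
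$$0\le\alpha_{21}\le\tfrac34\varphi_0<0.3,\qquad0\le c_1\le\tfrac34\alpha_{11}\varphi_0\sqrt{9/5}<0.11.$$
Also $c_2=\frac7{12}-2\mathbb P(0<a<b)$. Since $|b|$ stochastically dominates $|B|$,
$$0.1019<\tfrac1{2\pi}\arctan\sqrt{5/9}\le\mathbb P(0<a<b)\le\tfrac12\varphi_0\sqrt{\mathbb Eb^2}<0.158.$$
Thus $c_2\in[0.26,0.38]$, and $v_0:=\operatorname{Var}(U\mid a,B)=\frac32-c_1^2-\frac95c_2^2>1.22$.

Replace $\zeta$ and $\zeta'$ by standard normal variables, one at a time. After whitening $(a,B,U)$, the vectors they multiply have squared lengths
$$\tfrac95\alpha_{11}^2+(\alpha_{21}-\tfrac95c_2\alpha_{11})^2/v_0<0.16,\qquad\alpha_{21}^2/v_0<0.08.$$
Along a vector of length $\eta$, the Gaussian average of a function bounded by 1 has fourth derivative at most $\sqrt{24}\,\eta^4$. The first three moments match, and the fourth moments are 1 and 3. By Taylor's theorem, $b_0$ changes by at most $\frac{\sqrt{24}}6(0.16^2+0.08^2)<0.027$.

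Now regard the Gaussian variables $a,b,g$ as vectors in $L^2$. They satisfy $|a|=1$, $|b|^2=\frac59+\frac2{9\pi}$, $a\perp b$, and
$$|g|^2\in[1.5,1.68],\qquad\langle g,a\rangle\in[0,0.11],\qquad\langle g,b\rangle\in[0.26,0.46].$$
It follows that $|g-a|^2\in[2.28,2.68]$, $|g-b|^2\in[1.2,1.79]$ and $\langle g-a,g-b\rangle\in[0.93,1.42]$. These give the following angles in degrees. The fourth and fifth are acute and come from the law of sines.

| $(a,b)$ | $(a,g)$ | $(b,g)$ | $(g,g-a)$ | $(g,g-b)$ | $(g-a,g-b)$ |
|---|---|---|---|---|---|
| 90 | [84, 90] | [61, 76] | [37, 42] | [31, 47] | [30, 65] |

Three centered jointly Gaussian variables are all positive with probability $\frac12-(\text{sum of their three angles})/720$. So the Gaussian version of $b_0$ is the sum of the first three angles minus the sum of the last three, divided by 720. It lies in $[81/720,158/720]$. Therefore $0.08<b_0<0.247$. ∎

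We next define the vectors in Proposition 1. Compute all three logits from $w$ by (2), and let $x'$ be the resulting iterate. Then recompute $\theta^{01}$ from $x'$, and let $x''$ be the resulting iterate.

**Lemma A.8.** *If $d\ll\sqrt n$, then in probability $\bar x',S(x'),S(x'')\to0$ and $\bar x''\to b_1\in(0,\frac38)$.*

*Proof.* Outside $O(d)$ pairs, $x_v'=\tanh(h_v(w)/2)+O(\rho)$. The variable $h_v(w)/2t$ is the difference of two independent neighbor counts with means $d/2+O(d/\sqrt n)$. Each count is within $O(\sqrt\rho)$ of Poisson$(d/2)$ in total variation. By symmetry, $\bar x'$ and $S(x')$ have means $O(\sqrt\rho)$. Their variances are $O(\rho)$ by Efron–Stein. Both are therefore $o_P(d^{-1/2})$.

Lemma A.6 now applies with $x^0=w$ and $f_1=\operatorname{sign}$. The normalized logits defining $x''$ converge to $(0,Y_1,Y_3,Y_1+Y_2)$ in every class. Here $Y_1,Y_2,Y_3$ are independent Gaussians of variance one, and $Y_1,Y_2$ are centered. In particular $S(x'')\to0$.

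State $00$ has probability $\frac38\mathbb P(Y_3<0)$. State $11$ has probability $\mathbb P(Y_2>0,\,Y_1+Y_2>Y_3^+)$, which lies strictly between $\frac38\mathbb P(Y_3<0)$ and $\frac38$. The limiting bias is the second probability minus the first. ∎

**Lemma A.9 (Uniform noise bound).** *We have $\|Wx\|_\infty=o_P(\sqrt d)$ in each of these cases:*

*(a) $x\in\{x^1,x^2,x^3\}$ in the setting of Lemma A.7, if $d=O(n^{1/3})$ and $\sqrt d\,S(x^2)\to0$ in probability;*

*(b) $x\in\{x',x''\}$, if $d\ll\sqrt n$.*

*Proof.* Compare the computations on $\mathcal G$ and $\mathcal G-i$ at a pair $j\ne i$. Use (A.3) with $k=3$ in case (a) and $k=2$ in case (b).

Logits computed from $x^0$ or $w$ change by $O(1)$, and only on $N(i)$. Logits computed from $x^1$ or $x'$ then change by $O(\log n)$. In case (b) this includes a change of $O(\lambda d)=O(1)$ in the term with $\lambda$.

For the third logit in case (a), suppose $|\theta_j^{10}|>K$ in one of the two graphs. Then $x^1$ changes at $j$ by $O(e^{-K/2})$. So $x^2$ changes by $O(e^{-K/2})$ at each neighbor of $j$ whose distance from $i$ in $\mathcal G-j$ exceeds 2. There are at most $\log n$ other neighbors, so $\theta_j^{11}$ also changes by $O(\log n)$.

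Call a pair *$M$-tied* if two numbers among $0$ and the logits computed at that pair are within $M$ of each other. Let $\mathcal B_i$ be the set of $K$-tied pairs in $\mathcal G-i$. Outside $\mathcal B_i\cup\{i\}$, the two versions of $x$ differ by $o(1)$. Every pair in $\mathcal B_i\setminus\{i\}$ is $2K$-tied in $\mathcal G$. The limit laws above have no ties, so $\max_i|\mathcal B_i|=o_P(n)$.

Both $\mathcal B_i$ and $x(\mathcal G-i)$ are independent of the edges at $i$. Bernstein's inequality and a union bound give, for all $i$ and both nodes $v$ of pair $i$,
$$\sqrt d\,|(Wx)_v|\le C\sqrt{d\log n}+C(\rho|\mathcal B_i|+K)+o(d)=o_P(d).\qquad∎$$

### A.4 Proofs of the theorems

For Bernoulli$(\frac12)$ initialization, and for $x^0=\varsigma w$, the variable $\sqrt n\,S(x^0)$ has a nondegenerate normal limit. With probability arbitrarily close to one, the start is regular and $|S(x^0)|\asymp n^{-1/2}$, for suitable constants. We condition on such starts, except in Theorem 2(ii) and (iii). We name the communities so that $S(x^0)>0$.

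**Proof of Theorem 1.** Along a subsequence, choose $1\le k\le\ell$ with $d^k=O(n)$ and $d^{k+1}\gg n$. Lemma A.5 gives $\sqrt d\,S(x^k)\to\infty$ and $S(x^{k-1})=O_P(d^{-1/2})$.

For $1\le s\le L+1$,
$$S(x^s)=\frac2n\Big(\sum_{i\in+-}x^s_{z_i}-\sum_{i\in-+}x^s_{z_i}\Big).\tag{A.7}$$
For $s\le L$ we have $x^s_{z_i}\in[-\frac13,1]$, so $S(x^s)\le\frac13+o(1)$. After time $k$, each further update of $\theta^{10}$ has a dominant signal with the sign of $\sigma_{z_i}$. Hence $S(x^s)=\frac13+o(1)$ uniformly for $k<s\le L$.

So the signal in the last of these $L$ updates is either $O_P(\sqrt d)$, or has the sign of $\sigma_{z_i}$ and size at most $(\frac13+o(1))\Delta$. The signal in $\theta^{01}$ dominates the noise, has the sign of $\sigma_{y_i}$, and obeys the same upper bound. At time $L+1$, class $-+$ is thus in state $01$, and class $+-$ has $x_{z_i}\ge-o(1)$. By (A.7), $S(x^{L+1})\ge\frac14-o(1)$.

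At time $L+2$, the signal in $\theta^{11}$ is at least $(\frac12-o(1))\Delta$ on $++$. It is the negative of this on $--$, and zero on mixed pairs. So $++$ is in state $11$, $-+$ is in state $01$, and $--$ has $x_{y_i}=-1$. This gives $\bar x_+\ge\frac12-o(1)$ and $\bar x_-\le o(1)$, so $x^{L+2}$ is aligned.

At time $L+3$, the classes $+-$, $-+$, $--$ are in their true states. This gives $\bar x_-=-1+o(1)$ and $\bar x_+\ge-o(1)$, so $x^{L+3}$ is aligned. Apply Lemma A.1. ∎

**Proof of Corollary 1.** By Bernstein's inequality, the first update gives
$$\theta_i^{10}=\kappa(2\mu-1)\Delta+o(d)\quad\text{uniformly in }i.\tag{A.8}$$
So $\|x^1-\varsigma w\|_\infty=e^{-\Omega(d)}$, with $\varsigma=1$ if $\mu>\frac12$ and $\varsigma=-\frac13$ otherwise. The rest of the run is VIPS($L-1$) started from $x^1$. Each update is $O(n)$-Lipschitz in the supremum norm, so this error does not affect Lemma A.5. The preceding proof applies with $\mathcal I=\{(\varsigma,-\varsigma)\}$. ∎

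**Proof of Proposition 1.** We may assume $c\le\kappa/5$. Work on the event that Lemmas A.8 and A.9(b) hold and that $Ww$ and $W\mathbf 1$ are $O(\sqrt{\log n})$ in supremum norm. Then $\|h(w)\|_\infty=o(d)$. Up to errors $e^{-\Omega(d)}$, the next six updates are as follows.

1. The update of $\theta^{01}$ gives logits $o(d)$, so $x=w$.
2. The update of $\theta^{11}$ also gives logits $o(d)$, so $x=w$.
3. After $\theta^{10}$ is updated, all three logits come from $w$, so $x=x'$.
4. The update of $\theta^{01}$ gives $x=x''$, and all logits are $o(d)$.
5. The next update gives $\theta^{11}=2\kappa b_1\Delta+o(d)$ at every pair, so $x=\mathbf 1$.
6. The next update gives $\theta^{10}=\kappa\Delta+o(d)$. Since $2b_1<\frac34$, this exceeds the other logits by $\kappa\Delta/5$, and $x=w$.

The hypothesis is restored on the same event, so the cycle repeats forever and errors do not accumulate. The overlaps are $o(1)$ by Lemma A.8, $S(\mathbf 1)=0$ and $S(w)=O_P(n^{-1/2})$. The last assertion follows from (A.8). ∎

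**Proof of Theorem 2.** (i) Lemma A.5 with $k=2$ gives $\sqrt d\,S(x^2)\to\infty$. The first two logits are of order $\sqrt d$. So at time 3, class $++$ is in state $11$, and class $--$ puts no mass on $11$.

*Case $d\ll\sqrt n$.* By Lemma A.6, the average of $x_{z_i}+x_{y_i}$ on $--$ tends to $-2\mathbb P(a<0,b<0)=-\frac12$. Both mixed classes have limiting logits $(0,a,b,g)$. Hence $\bar x^3_+\to\frac12(1+b_0)$ and $\bar x^3_-\to\frac12(b_0-\frac14)$. By Lemma A.7, $x^3$ is aligned.

*Case $d\asymp\sqrt n$.* By Lemmas A.5 and A.6, the first two normalized logits converge to $(a,b+\nu\sigma_{y_i})$ for a constant $\nu>0$. So the average of $x_{z_i}+x_{y_i}$ on $--$ is at most $-\frac12+o(1)$.

Consider the state of a mixed pair in which both labels are wrong. Whatever $\theta^{11}$ is, its limiting frequencies in the two mixed classes sum to at most $\mathbb P(b>a^+)+\mathbb P(a>b^+)=\frac34$. In $n\beta_-=\sum_v(\kappa-\sigma_v)x_v$, a mixed pair contributes 2 in that state and at most $2\kappa$ otherwise. Summing over the classes,
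$$8\beta_-\le-2(1-\kappa)-\tfrac{1+\kappa}2+4\kappa+\tfrac32(1-\kappa)+o(1)=4\kappa-1+o(1).$$
In $n\beta_+$, a mixed pair contributes $-2$ in that state and at least $-2\kappa$ otherwise. The same count gives $8\beta_+\ge1-\kappa-o(1)$. So $x^3$ is again aligned.

In both cases, at time 4 class $+-$ is in state $10$, and class $++$ puts no mass on $00$. Class $--$ has $x_{z_i}=-1$, and its average $x_{y_i}$ is at most $o(1)$ because $b$ is symmetric. Thus $\bar x^4_+\ge-o(1)$ and $\bar x^4_-\le-\frac14+o(1)$. So $x^4$ is aligned, and Lemma A.1 applies.

(ii) and (iii). Consider regular starts with $d=O(n^{1/3})$ and $d^{3/2}S(x^0)\to0$. Lemma A.5 gives $\sqrt d\,S(x^s)\to0$ for $s\le2$. So all four classes have limiting logits $(0,a,b,g)$ at time 3. Therefore $S(x^3)\to0$ and $\bar x^3\to b_0>0$.

By (3) and Lemma A.9(a), at time 4 every pair has
$$\theta^{10}=\kappa b_0\Delta+o(d),\qquad\theta^{01}=o(d),\qquad\theta^{11}=o(d).$$
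Proposition 1, whose proof holds conditionally on any regular start, gives $\sup_s|S(x^s)|\to0$ in probability. If $d\ll n^{1/3}$, every regular sequence of starts satisfies $d^{3/2}S(x^0)\to0$. This proves (ii).

For (iii), fix large constants in the definition of regularity. There is $\eta>0$ such that, for large $n$, every regular start with $|S(x^0)|\le\eta n^{-1/2}$ gives $\sup_s|S(x^s)|\le\frac1{10}$ with conditional probability at least $\frac12$. Otherwise a sequence of counterexamples with $\sqrt n\,S(x^0)\to0$ would contradict the preceding paragraph. By the central limit theorem for the counts of initial values and classes, such starts have probability bounded away from zero. ∎

## References

[1] A. Y. Zhang and H. H. Zhou. Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.* 48, 2020.

[2] X. Li and C. M. Le. Variational inference: posterior threshold improves network clustering accuracy in sparse regimes. arXiv:2301.04771.

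[3] B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

[4] P. Sarkar, Y. X. R. Wang and S. S. Mukherjee. When random initializations help: a study of variational inference for community detection. *JMLR* 22(22), 2021.

[5] M. Yin, Y. X. R. Wang and P. Sarkar. A theoretical case study of structured variational inference for community detection. *AISTATS*, 2020. arXiv:1907.12203.

[6] I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz and L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. *Stochastic Process. Appl.* 126, 2016.

[7] D. Chakraborti, J. H. Kim, J. Lee and T. Tran. Majority dynamics on sparse random graphs. *Random Structures Algorithms* 63, 2023.

[8] J. H. Kim and B. Tran. A new density limit for unanimity in majority dynamics on random graphs. arXiv:2503.07447.

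[9] S. Jaffe. A new bound in majority dynamics on random graphs. arXiv:2503.14401.

[10] G. Goel and A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957.

[11] Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Ann. Appl. Probab.* 21, 2011.

[12] E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62, 2016.

[13] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[14] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.

[15] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[16] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.
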